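# Frozen Zeroth-Order Oracles and Unique Equilibria in Consensus Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies consensus optimization with a finite-difference gradient oracle that is drawn once and then reused, as in the ZoPro algorithm of Wang, Ou and Lu. Such a frozen oracle may vanish at several points even when the objectives are strongly convex and smooth. We determine how many function values are needed for a single, globally attracting equilibrium. In dimension $d$, for condition numbers $\kappa$ between a constant and $e^{cd}$, the threshold for ZoPro's Gaussian oracle is $\Theta(\kappa^2d^2)$ directions. We then construct a frozen oracle that succeeds with high probability for every $\kappa$ using only $d+2$ values. Among oracles linear in the function values, this number is optimal: for large $\kappa$, every random oracle with $d+1$ values fails with probability close to one on some objective. Deterministic oracles need exponentially many values.

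## I. INTRODUCTION

This paper concerns consensus optimization without derivatives. The nodes of a network seek a common minimizer of the sum of their objectives, and each node can only evaluate its own objective.

Zeroth-order methods usually change their gradient oracle as they run, by drawing fresh directions [3] or by shrinking the sampling radius [4]. Oracles are then compared through their error at a given point. For Gaussian forward differences, order $d$ directions give constant relative accuracy, up to the smoothing error [5]. Error bounds have also been obtained recently for deterministic oracles based on spherical designs [6].

Wang, Ou and Lu [1] make a different choice in ZoPro, their zeroth-order version of the second-order method SoPro [2]. Its Gaussian directions are generated at initialization and shared by all nodes, and its radius is fixed. After initialization, ZoPro is therefore a deterministic dynamical system. The analysis in [1] addresses convergence to a neighborhood in expectation. It does not ask whether this system has one equilibrium or several, and pointwise error bounds cannot decide this.

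The closest earlier result that we know is due to Maritan and Schenato [7]. Their method ZO-JADE uses $2d+1$ values and converges semi-globally and exponentially to a zero of the coordinate central-difference gradient. It needs strong convexity only of the global cost. However, it assumes Lipschitz second and third derivatives, and its radius must be small in terms of these higher-order constants.

In this paper, we ask how large a frozen oracle must be to have a unique equilibrium when only the strong convexity and smoothness constants are known. For ZoPro's oracle, we prove matching bounds of order $\kappa^2d^2$ at every radius. For general linear oracles, we show that exactly $d+2$ values are needed to handle every $\kappa$, and that randomization is essential. Our positive results give global linear convergence to exact consensus without bounds on higher derivatives.

Section II formulates the problem, and Section III describes the oracles and the iteration. Section IV states the results, Section V concludes, and the Appendix contains the proofs.

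**Notations and definitions:** $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_A^2=x^TAx$, and $A^\dagger$ is the pseudo-inverse. $\mathbb B(x,r)$ is a closed ball, $e_1,\dots,e_d$ is the standard basis, and $\nabla g$ is the Jacobian of a vector field $g$. The field is $\sigma$-strongly monotone if $\langle g(x)-g(y),x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y$. The letter $C$ denotes absolute constants that may change from line to line.

## II. PROBLEM FORMULATION

The $N$ nodes of a connected undirected graph seek the minimizer $x^*$ of
$$F(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^d,\quad d\ge2 .$$
Let $W=P\otimes I_d$, where $P$ is a Laplacian of the graph with positive edge weights. Fix $0<m<M$ and put $\kappa=M/m$. Let $\mathcal F$ be the class of twice continuously differentiable functions with $mI\preceq\nabla^2f\preceq MI$. The following assumption is in force throughout.

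**Assumption 1.** Each $f_i$ belongs to $\mathcal F$.

A *frozen oracle with $n$ values* is a rule
$$g_f(x)=\sum_{r=1}^nf(x+p_r)\,a_r,\qquad \sum_{r=1}^na_r=0, \tag{1}$$
with distinct points $p_r\in\mathbb R^d$ and weights $a_r\in\mathbb R^d$. The points and weights may be random. They are drawn once, after the objectives have been fixed and independently of them.

Let $S=\sum_ra_rp_r^T$. A quadratic function $Q$ with Hessian $A$ satisfies
$$g_Q(x)=S\nabla Q(x)+\tfrac12\sum_r(p_r^TAp_r)\,a_r . \tag{2}$$
We require $S$ to be invertible almost surely, since otherwise $g_Q$ never has an isolated zero. This forces $n\ge d+1$.

We call a realization of the oracle *regular* if $g_F$ has a zero $\hat x$ such that
$$\langle g_{f_i}(x)-g_{f_i}(\hat x),x-\hat x\rangle\ge\tfrac m4\|x-\hat x\|^2\quad\text{for all }x\text{ and }i. \tag{3}$$
Averaging (3) over $i$ shows that $\hat x$ is then the only zero of $g_F$.

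## III. ALGORITHM DEVELOPMENT

### A. ZoPro's Oracle

Given a radius $\mu>0$ and $b\ge d$ independent vectors $u_j\sim\mathcal N(0,I_d)$, ZoPro uses
$$g_f(x)=\frac1b\sum_{j=1}^b\frac{f(x+\mu u_j)-f(x)}{\mu}\,u_j. \tag{4}$$
This is a frozen oracle with $b+1$ values and $S=b^{-1}\sum_ju_ju_j^T$. We write $\bar u=b^{-1}\sum_ju_j$. ZoPro also forms the Hessian estimate
$$\widetilde H_i(x)=\frac1b\sum_{j=1}^b\frac{f_i(x+\mu u_j)+f_i(x-\mu u_j)-2f_i(x)}{2\mu^2}\,u_ju_j^T .$$
It satisfies $0\preceq\widetilde H_i(x)\preceq\Gamma I$ with $\Gamma=\frac M{2b}\sum_j\|u_j\|^4$. We use no other property of it.

### B. An Oracle with $d+2$ Values

Draw $w$ uniformly from $\mathbb B(0,1/(8\kappa))$ and, independently, $\ell$ uniformly from $\{1,\dots,\ell_0\}$. Put $h=2^{-\ell}\mu/(\kappa\sqrt d)$ and
$$g_f(x)=\sum_{r=1}^d\frac{f(x+he_r)-f(x)}{h}\,e_r+\frac{f(x+\mu e_1)-f(x)}{\mu}\,w. \tag{5}$$

The last term moves the equilibrium to a random location. Near a random location, a function in $\mathcal F$ is almost quadratic at most scales, and the random step $h$ is likely to select such a scale. The first idea comes from generic perturbation arguments in optimization [8]. The second is quantitative differentiation in the sense of Dorronsoro [9].

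### C. The Proximal Iteration

Let $\mathbf x$ stack the local variables $x_i$, and let $\mathbf g(\mathbf x)$ stack the vectors $g_{f_i}(x_i)$. Starting from any $\mathbf x^0$ and $\mathbf q^0=0$, the nodes run
$$\begin{aligned}
\mathbf x^{k+1}&=\mathbf x^k-(\widetilde H^k+\beta I)^{-1}\big(\mathbf g(\mathbf x^k)+\rho W\mathbf x^k+\mathbf q^k\big),\\
\mathbf q^{k+1}&=\mathbf q^k+\rho W\mathbf x^{k+1}.
\end{aligned} \tag{6}$$
Here $\beta,\rho>0$, and $\widetilde H^k$ is any block diagonal matrix with $0\preceq\widetilde H^k\preceq\Gamma I$. With (5), one may take $\widetilde H^k=0$.

With the estimates of Section III-A, (6) is ZoPro with $D=\beta I$ and unit steps. We omit its local Armijo test because that test only accepts steps that decrease $f_i$. A node started at the minimizer of its own objective could never move.

The fixed points of (6) with $\mathbf q\in\operatorname{range}W$ are exactly the pairs $\hat{\mathbf x}=\mathbf 1_N\otimes\hat x$, $\hat{\mathbf q}=-\mathbf g(\hat{\mathbf x})$ with $g_F(\hat x)=0$. In particular, suppose all $f_i$ equal $f$ and $g_f$ has two zeros. A network started at either zero stays there, whatever stepsizes are used.

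## IV. CONVERGENCE ANALYSIS

We first reduce convergence to regularity, by a Lyapunov argument of the kind used in [1], [2].

**Proposition 1.** *Suppose the oracle is regular. Let $\Lambda=M\sum_r\|a_r\|\|p_r\|$ and $\beta\ge\rho\|W\|+8(\Lambda+\Gamma)^2/m$. Then, from every $\mathbf x^0$, the iterates (6) converge linearly to $(\hat{\mathbf x},\hat{\mathbf q})$.*

*Proof.* See Appendix A.

The next two theorems locate the threshold for ZoPro's oracle.

**Theorem 1.** *Let $\mu>0$, $\delta\in(0,1)$ and*
$$b\ge C\kappa^2d\,\big(d+\log(\kappa N/\delta)\big). \tag{7}$$
*Then the oracle (4) is regular with probability at least $1-\delta$. Moreover,*
$$\mathbf E\big[\|\hat x-x^*\|^2\,\mathbf 1_{\rm regular}\big]\le C\kappa d\mu^2 .$$

*Proof.* See Appendix B.

**Theorem 2.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. Suppose*
$$1/c\le\kappa\le e^{cd},\qquad d/c\le b\le c\,\kappa^2d^2 .$$
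*Then for every $\mu>0$ there is a fixed $f\in\mathcal F$ for which the field (4) has at least two zeros with probability at least $1-\delta$.*

*Proof.* See Appendix C.

For fixed $\delta$ and $N\le e^d$, the two bounds match up to a constant in this range of $\kappa$. The threshold comes from the single value $f(x)$. Its weight in (4) has norm about $\sqrt{d/b}/\mu$, and $\nabla f(x)$ can differ by $M\mu\sqrt d$ from the mean gradient at the other points. The product $Md/\sqrt b$ competes with $m$. Theorem 2 shows that a function chosen before the directions can realize this worst case.

The dependence on $\kappa$ disappears for the oracle (5).

**Theorem 3.** *There is $K=K(d,\kappa)$ such that, for all $\mu>0$, $\delta\in(0,1)$ and $\ell_0\ge KN/\delta$, the following holds with probability at least $1-\delta$: the oracle (5) is regular and $\|\hat x-x^*\|\le\mu$.*

*Proof.* See Appendix D.

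Neither the extra value nor the randomness can be removed.

**Theorem 4.**

*(i) For every $d\ge2$ and $\delta\in(0,1)$ there is $\kappa_0$ such that the following holds when $\kappa\ge\kappa_0$. For every random frozen oracle with $d+1$ values, there is a fixed $f\in\mathcal F$ for which $g_f$ has at least two zeros with probability at least $1-\delta$.*

*(ii) Let $\kappa>1$. For every deterministic frozen oracle with*
$$n\le\Big(\frac{\kappa+1}{2\sqrt\kappa}\Big)^{(d-1)/2},$$
*there is $f\in\mathcal F$ for which $g_f$ vanishes on a line segment.*

*Proof.* See Appendix E.

Part (i) is a statement about translates of a simplex inscribed in level sets. A related non-uniqueness is known for homothets of a convex body through four points of $\mathbb R^3$ [10]. Here one function must defeat most simplices of an arbitrary distribution, including arbitrarily small or flat ones.

We note two limits of these results. First, although the rate in Proposition 1 does not depend on $h$ (for (5), $\Lambda\le M(d+1)$), our constant $K$ grows at least exponentially with $d$. Theorem 3 therefore counts exact function values and is not a proposal for floating-point arithmetic. Second, the optimality of $d+2$ concerns oracles of the linear form (1). If an additive constant is allowed, the last term of (5) can be replaced by $m\mu w$, and the same proof applies.

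## V. CONCLUSION

Freezing a zeroth-order oracle allows a network to converge to a single point at a fixed sampling radius, provided the oracle is chosen suitably. The threshold for ZoPro's Gaussian forward differences is $\Theta(\kappa^2d^2)$ directions, while the smallest linear oracle that works for every condition number uses $d+2$ values. The best trade-off between the number of values and the required precision remains open.

## VI. APPENDIX

In Appendices B–D we take $m=\mu=1$ and $M=\kappa$. The general case follows by passing to $f(\mu\,\cdot)/(m\mu^2)$.

### A. Proof of Proposition 1

Put $B=\beta I-\rho W$, $\Delta=\mathbf x^{k+1}-\mathbf x^k$ and $\mathbf e=\mathbf x^{k+1}-\hat{\mathbf x}$. Since
$$\nabla g_f(x)=\sum_ra_r\big(\nabla f(x+p_r)-\nabla f(x)\big)^T,$$
the map $\mathbf g$ is $\Lambda$-Lipschitz. By (6),
$$B\Delta+\mathbf g(\mathbf x^{k+1})-\mathbf g(\hat{\mathbf x})+\mathbf q^{k+1}-\hat{\mathbf q}=\mathbf r, \tag{8}$$
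where $\mathbf r=\mathbf g(\mathbf x^{k+1})-\mathbf g(\mathbf x^k)-\widetilde H^k\Delta$ has norm at most $(\Lambda+\Gamma)\|\Delta\|$. Define
$$V_k=\|\mathbf x^k-\hat{\mathbf x}\|_B^2+\rho^{-1}\|\mathbf q^k-\hat{\mathbf q}\|_{W^\dagger}^2 .$$
We have $\mathbf q^k-\hat{\mathbf q}\in\operatorname{range}W$ and $\mathbf q^{k+1}-\mathbf q^k=\rho W\mathbf e$. Taking the inner product of (8) with $2\mathbf e$ and using (3) gives
$$V_{k+1}-V_k+\|\Delta\|_B^2+\tfrac m2\|\mathbf e\|^2\le2\|\mathbf r\|\|\mathbf e\|\le\tfrac12\|\Delta\|_B^2+\tfrac m4\|\mathbf e\|^2 ,$$
where the last step uses the bound on $\beta$.

Equation (8) also bounds $\|\mathbf q^{k+1}-\hat{\mathbf q}\|$ by a constant times $\|\Delta\|+\|\mathbf e\|$. Hence, for some $K_0$ independent of $k$,
$$V_{k+1}\le K_0\big(\tfrac12\|\Delta\|_B^2+\tfrac m4\|\mathbf e\|^2\big)\le K_0(V_k-V_{k+1}).$$
Thus $V_{k+1}\le\frac{K_0}{K_0+1}V_k$. ∎

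### B. Proof of Theorem 1

We first show that regularity needs to be checked only on a ball.

**Lemma 1.** *Let $G_1,\dots,G_N$ be $\frac12$-strongly monotone, with $\sum_iG_i(x^\circ)=0$ and $\|g_{f_i}-G_i\|\le\varepsilon$ everywhere. Suppose $v^T\nabla g_{f_i}(x)v\ge\frac14$ for all $i$, all unit $v$ and all $x\in\mathbb B(x^\circ,10\varepsilon)$. Then the oracle is regular and $\|\hat x-x^\circ\|\le2\varepsilon$.*

*Proof.* If $\|x-x^\circ\|=2\varepsilon$, then $\langle g_F(x),x-x^\circ\rangle\ge\frac12(2\varepsilon)^2-2\varepsilon^2=0$. Brouwer's theorem gives a zero $\hat x\in\mathbb B(x^\circ,2\varepsilon)$.

Now let $x$ be arbitrary and put $t=\|x-\hat x\|$. If $t\ge8\varepsilon$, the left side of (3) is at least $t^2/2-2\varepsilon t\ge t^2/4$. Otherwise the segment from $\hat x$ to $x$ lies in $\mathbb B(x^\circ,10\varepsilon)$, and (3) follows by integration. ∎

By the standard bounds for Gaussian sample covariances and means [12], Markov's inequality and (7), with probability at least $1-\delta/2$ we have
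$$\|S-I\|\le\frac1{2\sqrt\kappa},\qquad\|\bar u\|\le\frac1{8\kappa\sqrt d},\qquad\frac\kappa{2b}\sum_j\|u_j\|^3\le\varepsilon:=\frac{C\kappa d^{3/2}}\delta. \tag{9}$$
Take $G_i=S\nabla f_i$ and $x^\circ=x^*$. Under (9), Taylor's formula gives $\|g_{f_i}-G_i\|\le\varepsilon$. If $I\preceq H\preceq\kappa I$, then $\|v\|\|Hv\|\le\sqrt\kappa\,v^THv$, so $v^TSHv\ge\frac12v^THv$. Hence each $G_i$ is $\frac12$-strongly monotone.

It remains to bound the Jacobians. For $f=f_i$, let $\bar f(x)=\mathbf Ef(x+u)$ with $u\sim\mathcal N(0,I)$. Then
$$\nabla g_f(x)=J(x)+\bar u\,\big(\nabla\bar f(x)-\nabla f(x)\big)^T,\qquad J(x)=\frac1b\sum_ju_j\big(\nabla f(x+u_j)-\nabla\bar f(x)\big)^T .$$
Since $\|\nabla\bar f-\nabla f\|\le\kappa\sqrt d$, the rank-one term has norm at most $1/8$ under (9).

Fix $x$ and a unit vector $v$. Then $v^TJ(x)v$ is an average of independent copies of
$$\langle u,v\rangle\big(\partial_vf(x+u)-\partial_v\bar f(x)\big).$$
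By Gaussian integration by parts, the mean is $v^T\nabla^2\bar f(x)v\ge1$. The second factor is a centered $\kappa$-Lipschitz function of $u$, so the product has subexponential norm at most $C\kappa$. Bernstein's inequality [12] gives
$$\Pr\{v^TJ(x)v<1/2\}\le2e^{-b/(C\kappa^2)} .$$

Take nets of mesh $1/(100\kappa d)$ in $\mathbb B(x^*,10\varepsilon)$ and in the unit sphere. There are at most $(2\kappa d/\delta)^{Cd}$ pairs of net points. By (7), with probability at least $1-\delta/2$, we have $v^TJ(x)v\ge1/2$ for all these pairs and all $i$.

Under (9), $b^{-1}\sum_j\|u_j\|^2\le2d$, so both the norm and the Lipschitz constant of $J$ are at most $4\kappa d$. Passing from the nets to arbitrary points therefore loses less than $1/8$. Thus $v^T\nabla g_f(x)v\ge1/4$ on the ball, and Lemma 1 gives regularity.

For the error bound, let $\bar x$ minimize $\bar F$. Since $0\le\bar F-F\le\kappa d/2$,
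$$\tfrac12\|\bar x-x^*\|^2\le F(\bar x)-F(x^*)\le\bar F(x^*)-F(x^*)\le\kappa d/2 .$$
Also $\mathbf Eg_F(\bar x)=\nabla\bar F(\bar x)=0$ and $\|\nabla F(\bar x)\|\le\kappa\sqrt d$. Hence
$$\mathbf E\|g_F(\bar x)\|^2\le b^{-1}\mathbf E\Big[\big(\kappa\sqrt d\,\|u\|+\tfrac\kappa2\|u\|^2\big)^2\|u\|^2\Big]\le C\kappa^2d^3/b\le Cd .$$
Regularity gives $\|\hat x-\bar x\|\le4\|g_F(\bar x)\|$, which completes the proof. ∎

### C. Proof of Theorem 2

It suffices to show that the probability tends to one along every sequence of admissible $(d,\kappa,b)$ with $c\to0$. Along such a sequence, $d$, $\kappa$ and $b/d$ tend to infinity, and $\log b=o(d)$. Random error terms below are understood in probability. We construct $f$ with $\frac12I\preceq\nabla^2f\preceq\frac\kappa2I$. Then $2f\in\mathcal F$, and its field has the same zeros.

Write $x=(y,z)$ with $y\in\mathbb R^{d_1}$ and $d_1=\lfloor d/2\rfloor$. Let $s=\langle x,e\rangle$ be the first coordinate of $z$, where $e=e_{d_1+1}$. Put
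$$L=\frac\kappa8,\qquad R=\frac{Ld_1}2\sqrt{\frac{d-d_1}b},\qquad\omega=-\frac{Ld_1}2\,\bar u .$$
The hypothesis $b=o(\kappa^2d^2)$ says that $\sqrt d=o(R)$. Gaussian concentration gives the following facts:

- $\|S-I\|=o(1)$.
- Both blocks of $\omega$ have norm $(1+o(1))R$, and $\langle\omega,e\rangle=o(R)$.
- Simultaneously for all $j$, $\|u_j\|\le2\sqrt d$ and the $y$-block of $u_j$ has squared norm $(1+o(1))d_1$. This uses $\log b=o(d)$.

For a deterministic $\lambda\in[1,2]$, let $A_\lambda=\operatorname{diag}(\lambda LI_{d_1},I_{d-d_1})$ and $Q_\lambda(x)=\frac12x^TA_\lambda x$. By (2),
$$g_{Q_\lambda}(x)=SA_\lambda x+\xi_\lambda,\qquad\xi_\lambda=\frac1{2b}\sum_j(u_j^TA_\lambda u_j)u_j .$$
Independence and symmetry give
$$\mathbf E\big\|\xi_\lambda-\tfrac12\operatorname{tr}(A_\lambda)\bar u\big\|^2=\frac{\mathbf E\big[(u^TA_\lambda u-\operatorname{tr}A_\lambda)^2\|u\|^2\big]}{4b}\le\frac{CL^2d^2}b=o(R^2).$$
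Therefore the zero $x_\lambda$ of $g_{Q_\lambda}$ satisfies
$$A_\lambda x_\lambda=\lambda\omega+o(R). \tag{10}$$
All cutoff functions below are fixed smooth functions with values in $[0,1]$.

**Case 1: $b\le\sqrt L\,d^2$.** We join two quadratics whose fields have distant zeros. Put $\varrho=2R/L+2\sqrt d$. In this case $L\varrho^2=o(R^2)$. Let
$$\phi(y)=\tfrac{\gamma L}2\|y\|^2\,\vartheta(\|y\|/\varrho),$$
where $\vartheta=1$ on $[0,1]$ and $\vartheta=0$ on $[2,\infty)$. Choose the absolute constant $\gamma\in(0,1)$ so that $\|\nabla^2\phi\|\le L/4$. Uniformly in $y$, we have $|\phi|=o(R^2)$ and $\|\nabla\phi\|=o(\sqrt L\,R)$.

Let $\chi=0$ on $[0,1+\gamma/3]$ and $\chi=1$ on $[1+2\gamma/3,\infty)$, and define
$$f(x)=Q_1(x)+\chi(\|z\|/R)\,\phi(y).$$
The $yy$, $yz$ and $zz$ blocks of $\nabla^2(f-Q_1)$ have norms at most $L/4$, $o(\sqrt L)$ and $o(1)$. Thus eventually $\frac12A_1\preceq\nabla^2f\preceq\frac32A_1$, which gives the required Hessian bounds.

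By (10), the point $x_\lambda$ and all the points $x_\lambda+u_j$ have $\|z\|=(\lambda+o(1))R$ and $\|y\|\le\varrho$. For $\lambda=1$ and for $\lambda=1+\gamma$, it follows that $f=Q_\lambda$ at all these points. Hence $x_1$ and $x_{1+\gamma}$ are distinct zeros of $g_f$.

**Case 2: $b>\sqrt L\,d^2$.** Now $R/L=o(\sqrt d)$. We create a second zero by changing $f$ at $x$ while leaving it unchanged at every $x+u_j$.

Let $\chi=0$ on $[0,0.8]$ and $\chi=1$ on $[0.9,\infty)$. Choose an absolute constant $\gamma>0$ so that the Hessian of $\gamma Rs\,\chi(\|z\|/R)$ has norm at most $1/2$. Define the affine function
$$\psi(s)=\frac{Ld_1}8\Big(1-\frac{2s}{\gamma R}\Big)$$
and the Moreau envelope
$$\Psi(y,s)=\min_{y',s'}\Big\{\max\{L\|y'\|^2,\psi(s')\}+L\|y-y'\|^2+L(s-s')^2\Big\}.$$
The function $\Psi$ is convex with a $2L$-Lipschitz gradient. Dropping $\psi$ from the maximum gives $\Psi\ge\frac L2\|y\|^2$. Testing $(y',s')=(y/2,s)$ then shows that
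$$\Psi(y,s)=\tfrac L2\|y\|^2\quad\text{if }L\|y\|^2/4\ge\psi(s). \tag{11}$$
Dropping the other term instead, and testing $(y,s)$, gives
$$\psi(s)-(\psi')^2/(4L)\le\Psi(y,s)\le\max\{L\|y\|^2,\psi(s)\}.$$
Since $d=o(R^2)$, we have $(\psi')^2/L=o(Ld_1)$. Consequently
$$\Psi(y,s)=(1/8+o(1))Ld_1\quad\text{if }\|y\|=o(\sqrt d)\text{ and }s=o(R). \tag{12}$$

To make $\Psi$ smooth, convolve it with an even smooth density supported in the unit ball, and subtract the constant that this convolution adds to $\frac L2\|y\|^2$. The change is $O(L)$, so (12) persists. Identity (11) persists wherever its condition holds on a unit neighborhood, as it does in both uses below.

Set
$$f(x)=\tfrac12\|x\|^2-\gamma Rs\,\chi(\|z\|/R)+\Psi(y,s).$$
Then $\frac12I\preceq\nabla^2f\preceq(\frac32+2L)I\preceq\frac\kappa2I$. Take $\lambda=1+1/L$, so that $Q_\lambda=\frac12\|x\|^2+\frac L2\|y\|^2$.

*First zero.* Let $x'=x_\lambda+\gamma Re$. By (10), at $x'$ and at all $x'+u_j$ we have
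$$s=(\gamma+o(1))R,\qquad\|z\|=\big(\sqrt{1+\gamma^2}+o(1)\big)R .$$
There $\chi=1$ and $\psi<0$, so $f=Q_\lambda-\gamma Rs$ by (11). Since $A_\lambda e=e$, we obtain $g_f(x')=S(A_\lambda x'-\gamma Re)+\xi_\lambda=0$.

*Second zero.* For $t\in[1/9,1/7]$, let $x(t)=x_\lambda-2tA_\lambda^{-1}S^{-1}\omega$. Uniformly in $t$,
$$g_{Q_\lambda}(x(t))=tLd_1\bar u,\qquad A_\lambda x(t)=(1-2t)\omega+o(R).$$
Thus $x(t)$ has $\|y\|=o(\sqrt d)$, $s=o(R)$ and $\|z\|\le(7/9+o(1))R$.

At each point $x(t)+u_j$ we have $\chi=0$, $\|y\|^2=(1+o(1))d_1$ and $\psi=(1/8+o(1))Ld_1$. So $f=Q_\lambda$ there by (11). At $x(t)$ itself, (12) gives $f-Q_\lambda=(1/8+o(1))Ld_1$. By (4),
$$g_f(x(t))=\big[tLd_1-(f-Q_\lambda)(x(t))\big]\,\bar u .$$
The bracket is continuous in $t$, negative at $t=1/9$ and positive at $t=1/7$. Hence $g_f(x(t))=0$ for some $t$. This zero differs from $x'$, because their $z$-blocks have different norms. ∎

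### D. Proof of Theorem 3

Here $K$ denotes constants depending only on $d$ and $\kappa$. We apply Lemma 1 with
$$G_i(x)=\nabla f_i(x)+\big(f_i(x+e_1)-f_i(x)\big)w,\qquad\varepsilon=\tfrac12\kappa\sqrt d\,h\le\tfrac14 .$$
The second term of $G_i$ is $\frac18$-Lipschitz, so $G_i$ is $\frac78$-strongly monotone. Taylor's formula gives $\|g_{f_i}-G_i\|\le\varepsilon$. The unique zero $x^\circ$ of $\sum_iG_i$ depends on $w$ but not on $\ell$.

**Step 1: $x^\circ$ has a bounded density.** Put $\psi(x)=F(x+e_1)-F(x)$, so that $\nabla F(x^\circ)=-\psi(x^\circ)w$. Then
$$(1+w_1)\psi(x^\circ)=\psi(x^\circ)-\partial_1F(x^\circ)\in[1/2,\kappa/2].$$
Hence $1/3\le\psi(x^\circ)\le\kappa$, and $\|x^\circ-x^*\|\le\|\nabla F(x^\circ)\|\le1/8$.

If $x$ and $x'$ are the zeros belonging to $w$ and $w'$, then
$$\psi(x)(w-w')=\nabla F(x')-\nabla F(x)+\big(\psi(x')-\psi(x)\big)w' .$$
Therefore $\|w-w'\|\le4\kappa\|x-x'\|$. A $4\kappa$-Lipschitz map increases volume by a factor of at most $(4\kappa)^d$. So, for every Borel set $\mathcal A$,
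$$\Pr\{x^\circ\in\mathcal A\}\le K\operatorname{vol}(\mathcal A). \tag{13}$$

**Step 2: the Jacobian errors are square summable over scales.** Fix $f=f_i$. The Jacobian $D_h(x)$ of the first sum in (5) has rows $(\nabla f(x+he_r)-\nabla f(x))^T/h$. Let $\eta$ be a smooth probability density supported in the unit ball. Put $\eta_h=h^{-d}\eta(\cdot/h)$ and
$$Z_h=D_h-\eta_h*\nabla^2f .$$
Since $\eta_h*\nabla^2f\succeq I$, every unit vector $v$ satisfies
$$v^T\nabla g_f(x)v\ge7/8-\|Z_h(x)\| . \tag{14}$$

Let $\Phi$ be the product of $\nabla f-\nabla f(x^*)$ with a fixed smooth cutoff that equals one on $\mathbb B(x^*,5)$ and vanishes outside $\mathbb B(x^*,6)$. Then $\int\|\nabla\Phi\|^2\le K$. On $\mathbb B(x^*,4)$, row $r$ of $Z_h$ is obtained from $\Phi$ by the Fourier multiplier
$$\sigma_h(\xi)=\frac{e^{\mathrm ih\xi_r}-1}h-\mathrm i\xi_r\hat\eta(h\xi).$$
Since $\hat\eta$ is a Schwartz function with $\hat\eta(0)=1$, we have $|\sigma_h(\xi)|\le K\min\{h\|\xi\|^2,1/h\}$. Summing over the dyadic values of $h$ gives $\sum_\ell|\sigma_h(\xi)|^2\le K\|\xi\|^2$. By Plancherel's theorem,
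$$\sum_{\ell\ge1}\int_{\mathbb B(x^*,4)}\|Z_h\|^2\le K. \tag{15}$$

**Step 3: from mean square to uniform bounds.** Let $\mathcal A_{i,\ell}$ be the set of $y\in\mathbb B(x^*,1)$ such that $\|Z_h\|>1/2$ somewhere in $\mathbb B(y,10\varepsilon)$.

The map $Z_h$ is $(K/h)$-Lipschitz. Thus, for $y\in\mathcal A_{i,\ell}$, we have $\|Z_h\|\ge1/4$ on a ball of radius $h/K$ inside $\mathbb B(y,10\varepsilon+h)$. It follows that
$$\int_{\mathbb B(y,10\varepsilon+h)}\|Z_h\|^2\ge h^d/K .$$
The domain of this integral lies in $\mathbb B(x^*,4)$ and has radius at most $Kh$. Integrating over $y\in\mathcal A_{i,\ell}$ gives
$$\operatorname{vol}(\mathcal A_{i,\ell})\le K\int_{\mathbb B(x^*,4)}\|Z_h\|^2 .$$
By (13), (15) and the independence of $w$ and $\ell$,
$$\Pr\{x^\circ\in\mathcal A_{i,\ell}\text{ for some }i\}\le KN/\ell_0\le\delta .$$
Outside this event, (14) verifies the remaining hypothesis of Lemma 1. The oracle is then regular, and $\|\hat x-x^*\|\le1/8+2\varepsilon\le1$. ∎

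### E. Proof of Theorem 4

**Part (i).** When $n=d+1$, invertibility of $S$ implies that the $p_r$ form a nondegenerate simplex and that $a_1,\dots,a_d$ are linearly independent. Hence $g_f(x)=0$ exactly when $f$ takes the same value at all the points $x+p_r$.

We first build one function that is constant on two translates of every simplex whose diameter is small relative to its circumradius, over a prescribed range of circumradii. We then reduce to such simplices by a linear map.

*Step 1: a local model.* Let $J=65^d$ and $\Omega=64J$. For a unit vector $v$ and $t$ near $1$, let $\Sigma_t$ be the sphere with center $-\Omega(t-1)v$ and radius
$$R(t)=1+(1+\Omega)(t-1).$$
It passes through $tv$, and its equation is
$$t^2-\|x\|^2=2\Omega(t-1)\big(\langle x,v\rangle-t\big). \tag{16}$$
By the implicit function theorem, (16) has a locally unique smooth solution $t=T_v(x)$ near $(x,t)=(v,1)$.

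Along this solution, the right side of (16) is $O(\|x-v\|^2)$. This gives $T_v(x)=\langle x,v\rangle+O(\|x-v\|^2)$, so the right side is in fact $O(\|x-v\|^3)$. Multiply $\frac12(T_v^2-\|x\|^2)$ by a rescaled cutoff that equals one on $\mathbb B(v,\epsilon)$ and is supported in $\mathbb B(v,2\epsilon)$. The resulting function $\phi_v$ has Hessian $O(\epsilon)$, uniformly in $v$.

Fix $\epsilon=\epsilon(d)\le1/(32J)$ so small that $\|\nabla^2\phi_v\|\le1/2$ and that local uniqueness holds for $\|x-v\|\le\epsilon$ and $|t-1|\le\epsilon$.

*Step 2: copies in all directions and at many scales.* Take a maximal $\epsilon/8$-separated subset of the unit sphere. By volume comparison, at most $J$ of its points lie within $4\epsilon$ of any one of them. We can therefore color it by residues modulo $J$ so that points of equal color are more than $4\epsilon$ apart.

Put $\lambda_k=(1+8\epsilon)^k$. The balls $\lambda_k\mathbb B(v,2\epsilon)$, where $v$ has color $k$ modulo $J$, are pairwise disjoint. Summing over such pairs with $|k|\le k_0$, define
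$$f_0(x)=\tfrac12\|x\|^2+\sum_{k,v}\lambda_k^2\,\phi_v(x/\lambda_k).$$
This function is smooth, and $\frac12I\preceq\nabla^2f_0\preceq\frac32I$ for every $k_0$.

Consider a simplex with circumradius $R_0$ and diameter at most $\epsilon R_0/8$. Relative to its circumcenter, write its vertices as $R_0\nu_r$. Some $v$ in the separated set satisfies $\|\nu_r-v\|\le\epsilon/4$ for all $r$. Exactly two integers $k$ congruent to the color of $v$ satisfy $\lambda_k\le R_0<\lambda_{k+2J}$. Assume that both lie in $[-k_0,k_0]$.

For each of them, $1\le R_0/\lambda_k\le1+32J\epsilon\le2$. Hence $R_0/\lambda_k=R(t)$ for some $t\in[1,1+\epsilon/2]$. The points
$$tv+R(t)(\nu_r-v)$$
lie in $\Sigma_t\cap\mathbb B(v,\epsilon)$. Multiplied by $\lambda_k$, they form a translate of the simplex on which $f_0=\lambda_k^2t^2/2$. The two translates are distinct, since they lie in disjoint balls.

*Step 3: stretching.* Let $w$ be uniform on the unit sphere. There is $\gamma=\gamma(d,\delta)>0$ such that, for any fixed simplex, with probability at least $1-\delta/2$ all its edge vectors $p$ satisfy $|\langle p,w\rangle|\ge\gamma\|p\|$. By Fubini's theorem, we can fix $w$ so that this holds with probability at least $1-\delta/2$ over the oracle.

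Let $U=I+\tau ww^T$ with $\tau=32/(\gamma\epsilon)$. On this event, every edge of the simplex $\{Up_r\}$ makes an angle of at most $1/(\gamma\tau)$ with the line $\mathbb Rw$. Take a triangular face containing its longest edge. The opposite angle has sine at most $2/(\gamma\tau)$, and the circumradius of the face is at most the circumradius $R_0$ of the simplex. By the law of sines, the diameter is at most $4R_0/(\gamma\tau)=\epsilon R_0/8$.

Since $0<R_0<\infty$ almost surely, we can choose $k_0$ so that the condition on $k$ in Step 2 fails with probability at most $\delta/2$. For $f(x)=2mf_0(Ux)$, the field $g_f$ then has two zeros with probability at least $1-\delta$. Finally, $f\in\mathcal F$ whenever $\kappa\ge\kappa_0:=3(1+\tau)^2$, and this number depends only on $d$ and $\delta$.

**Part (ii).** We use the extension theorem of Wells [11]. Suppose values $\phi$ and vectors $G$ are given on a closed subset of $\mathbb R^d$ and satisfy, for all $x,y$ in that set,
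$$\phi(y)-\phi(x)-\tfrac12\langle G(x)+G(y),y-x\rangle\le\tfrac L4\|x-y\|^2-\tfrac1{4L}\|G(x)-G(y)\|^2. \tag{17}$$
Then they are the values and gradients of a function on $\mathbb R^d$ with an $L$-Lipschitz gradient.

Put $\lambda=(M+m)/2$, $L=(M-m)/2$ and $t=L/\lambda$. For a fixed $p\ne0$, the unit vectors $v$ with $|\langle v,p\rangle|\ge t\|p\|$ form two spherical caps. Each cap has area at most that of a hemisphere with the same base. Their total normalized measure is therefore at most
$$(1-t^2)^{(d-1)/2}=\Big(\frac{2\sqrt\kappa}{\kappa+1}\Big)^{d-1}\le n^{-2}.$$
So some unit $v$ satisfies $|\langle v,p_r-p_s\rangle|<t\|p_r-p_s\|$ for all $r\ne s$.

On a small ball around each $p_r$, let $\phi$ be the tangent affine function of $-\frac\lambda2\langle v,x\rangle^2$ at $p_r$, and let $G=\nabla\phi$. Condition (17) is immediate within each ball. At two distinct centers, its left side is zero and its right side is positive. It therefore holds on the union of the balls if they are small enough.

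Extend $\phi$ by Wells' theorem and mollify it with an even kernel of small support. This preserves the affine pieces near the centers. Let
$$f(x)=\tfrac\lambda2\|x\|^2+\phi(x)+\zeta^Tx,\qquad Q(x)=\tfrac\lambda2\big(\|x\|^2-\langle v,x\rangle^2\big)+\zeta^Tx,$$
where $\zeta$ is chosen, using (2), so that $g_Q(0)=0$. Then $f\in\mathcal F$, and for small $x$,
$$f(x+p_r)=Q(x+p_r)+\tfrac\lambda2\langle v,x\rangle^2\quad\text{for every }r.$$
Since $\sum_ra_r=0$, it follows that $g_f=g_Q$ near the origin. By (2), $g_Q$ vanishes on the line $\mathbb Rv$, so $g_f$ vanishes on a segment. ∎

## REFERENCES

[1] C. Wang, Z. Ou and J. Lu, "A zeroth-order proximal algorithm for consensus optimization," arXiv:2406.09816, 2024.

[2] X. Wu, Z. Qu and J. Lu, "A second-order proximal algorithm for consensus optimization," *IEEE Trans. Autom. Control*, 2021.

[3] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, 2017.

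[4] Y. Tang, J. Zhang and N. Li, "Distributed zero-order algorithms for nonconvex multiagent optimization," *IEEE Trans. Control Netw. Syst.*, 2021.

[5] A. S. Berahas, L. Cao, K. Choromanski and K. Scheinberg, "A theoretical and empirical comparison of gradient approximations in derivative-free optimization," *Found. Comput. Math.*, 2022.

[6] A. A. Farzin, Y.-M. Pun, P. Braun and I. Shames, "Spherical-design oracles for zeroth-order optimisation: Deterministic, variance-free gradient estimation," arXiv:2610.24373, 2026.

[7] A. Maritan and L. Schenato, "ZO-JADE: Zeroth-order curvature-aware multi-agent convex optimization," arXiv:2303.07450, 2023.

[8] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Math. Oper. Res.*, 1979.

[9] J. R. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, 1985.

[10] C. Icking, R. Klein, N.-M. Lê and L. Ma, "Convex distance functions in 3-space are different," *Fundam. Inform.*, 1995.

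[11] J. C. Wells, "Differentiable functions on Banach spaces with Lipschitz derivatives," *J. Differential Geom.*, 1973.

[12] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
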